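# Screening for Dynamic Effects in Ultrahigh-Dimensional Generalized Varying-Coefficient Models with Dense Static Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening theory for generalized varying-coefficient models assumes that almost all of the $p$ coefficient functions are zero. We assume instead that all but $q$ of them are constant, and ask when the nonconstant ones can be found. The index variable is uniform, the predictors are sub-Gaussian and well conditioned, the total signal is bounded, the coefficient functions have smoothness above one, and $q+\log p\le n^\kappa$ with $\kappa<1$. For predictors independent of the index, the answer depends on the link. For affine links, and for exponential links when $q\le(n/\log p)^{1/12}$, a polynomial-time procedure works for every such design. It attains the minimax signal threshold of the sparse model up to a factor $n^{o(1)}$. For every other smooth increasing link, when $p\ge n^3$, some design hides a dynamic effect of constant size from all lists of size $o(p)$. If the predictors are normal, or are bounded and form known independent blocks of fixed size, the same threshold is attained for all these links without knowing the link. Lastly, for logistic regression with normal predictors, bounded $q$ and $p\ge n^3$, the threshold for exact selection contains an additional term $n^{-1/4}$, which is sharp up to $n^{o(1)}$.

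**Key words and phrases:** Generalized varying-coefficient models, link function, minimax threshold, nonsparse regression, variable screening.

## 1. Introduction

Feature screening reduces a very large set of predictors to a short list that contains all of the important ones (Fan and Lv (2008)). For varying-coefficient models, marginal procedures were developed by Fan, Ma and Dai (2014), Liu, Li and Wu (2014) and Xia, Yang and Li (2016). Marginal procedures can miss a predictor whose effect is cancelled by others. Joint procedures address this problem (Wang (2009); Xu and Chen (2014); Cheng, Honda and Zhang (2016)). Yang, Yang and Li (2020) proposed a joint procedure for generalized varying-coefficient models (GVCMs), and Cheng et al. (2014) considered how to separate constant from varying coefficients after screening.

In all of this work, only a few coefficient functions are nonzero. However, the reason for fitting a GVCM is to find effects that *change*. The application in Yang, Yang and Li (2020) seeks genetic variants whose effect on being overweight depends on age. Body mass is highly polygenic, so very many variants have an effect, although perhaps few have an age-dependent effect. The constant effects then form a dense background that cannot be estimated when $p\gg n$. We ask whether the dynamic effects can still be screened.

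For the identity link, a background cancels when observations are compared across the index. This idea appears in Tian et al. (2014), Gao and Wang (2022) and, closest to our setting, Cho, Kley and Li (2025), who study changes in nonsparse linear regressions. For the log link, a background cancels in a ratio, as in case-only designs (Piegorsch, Weinberg and Taylor (1994)) and sparse change learning (Liu et al. (2017)).

Neither argument applies to a logistic model. There, the background attenuates every effect by an unknown factor that varies with the prevalence, so constant effects look dynamic. Gail, Wieand and Piantadosi (1984) showed that linear and exponential regressions are the ones protected from bias by *omitted* covariates in randomized trials. In our problem, every covariate is observed, and the obstacle comes from the dimension alone.

Under the regularity conditions of Section 2.2, this work makes the following contributions.

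(a) We construct polynomial-time procedures that retain all dynamic predictors, with no sparsity of the constant effects. They cover normal designs and bounded designs with known independent blocks, for an unknown link. They also cover general designs independent of the index, for affine links and, when $q$ is small, exponential links. Up to $n^{o(1)}$, they need only the signal strength that is necessary when all constant effects are zero.

(b) We show that, for $p\ge n^3$, no other link permits screening over general designs, even for effects of constant size. For normal designs, we also determine how much the covariance may drift with the index.

(c) For logistic regression with normal predictors, bounded $q$ and $p\ge n^3$, we determine the threshold for exact selection up to $n^{o(1)}$. If $\log p\le n^\kappa$ with $\kappa<1/2$, it is polynomially larger than the screening threshold.

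Section 2 presents the procedure and its sure screening property. Section 3 gives the limits of screening and selection, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Screening Procedure for Dynamic Effects

We observe $n$ independent copies of $(U,\mathbf x,Y)$, where $U$ is uniform on $[0,1]$, $\mathbf x=(X_1,\dots,X_p)^T$, and

$$E(Y\mid \mathbf x,U)=\mu(\eta),\qquad \eta=\alpha_0(U)+\mathbf x^T\boldsymbol\alpha(U).\tag{2.1}$$

For brevity, we call $\mu$ the link. Define

$$\operatorname{dyn}(\alpha_j)=\inf_{b\in\mathbb R}\|\alpha_j-b\|_{L^2[0,1]},\qquad s^*=\{j\ge1:\operatorname{dyn}(\alpha_j)>0\}.$$

Predictors in $s^*$ are *dynamic*, and the others are *static*. We know an integer $q\ge\max(1,|s^*|)$. All static coefficients may be nonzero.

For coefficient functions of smoothness $\upsilon$, set

$$\lambda=\sqrt{\frac{\log p}{n}},\qquad \rho_n=\max\Big\{\lambda,\ \Big(\frac{\sqrt{\log p}}{n}\Big)^{2\upsilon/(4\upsilon+1)}\Big\},\qquad d=\lceil\rho_n^{-1/\upsilon}\rceil .$$

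Rates of this form are familiar from sparse nonparametric detection (Gayraud and Ingster (2012)). We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $D_A$ for the rows of a matrix $D$ indexed by $A$.

### 2.1. The proposed screening procedure

Divide $[0,1]$ into $d$ equal intervals, and let $\phi(u)\in\mathbb R^d$ be $\sqrt d$ times the vector of their indicators. Define

$$b=E(\mathbf xY),\qquad G=E\{\mathbf xY\phi(U)^T\},\qquad H=E(W\mathbf x\mathbf x^T).$$

The weight $W$ equals one, except for the exponential link (Section S3).

If $\mathbf x$ is centered, normal and independent of $U$, then $E(\mathbf xY\mid U=u)=c(u)H\boldsymbol\alpha(u)$ for a positive function $c$ (Brillinger (1982); Li and Duan (1989)). It follows that

$$G=b\,\mathbf c^T+H\Delta,\tag{2.2}$$

where $\mathbf c\in\mathbb R^d$ is unknown and the nonzero rows of $\Delta$ lie in $s^*$. The first term is dense. We remove it by contrasting each predictor with a set of *anchors*, which are the predictors with the largest static scores.

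Let $T=\lceil C\log n\rceil$ for a large constant $C$, let $\gamma>0$ be a small constant, and let $\ell$ be a small power of $n$. Split the data into $O(T^2)$ batches. A hat denotes a sample mean over a batch not used before, with $Y$ and $W$ set to zero when they exceed $\ell$ in absolute value.

For a set $s$ with coordinate projection $P_s$, define $R_s(a)=w_T$ by

$$w_0=a,\qquad w_{i+1}=w_i-\gamma P_s\widehat H_iw_i .$$

Thus $\mathbf x^TR_s(a)$ approximates the residual of $\mathbf x^Ta$ regressed on $\mathbf x_s$.

**Step 1.** Set $s=s_0$, which is empty except for the exponential link.

**Step 2.** Perform Steps 2a–2c a total of $T$ times, and return $\hat s=s$.

**Step 2a.** For $k\notin s$, compute $\hat z_k=R_s(e_k)^T\hat b$. Let $A$ index the $q$ largest values of $|\hat z_k|$.

**Step 2b.** For $k\notin s\cup A$, compute, with new batches,

$$a_k=e_k-\frac{\hat z_k}{|P_A\hat z|^2}P_A\hat z,\qquad w_k=R_s(a_k),\qquad \hat g_k=w_k^T\widehat G\,\widehat G'^{\,T}w_k .$$

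Here $0/0=0$, and $\widehat G$ and $\widehat G'$ use different batches.

**Step 2c.** Let $B$ index the $q$ largest values of $\hat g_k$. Replace $s$ by $s\cup A\cup B$.

**Remark 1.** The anchors play the role of control variables in confounder adjustment (Wang et al. (2017)), but they need not be static. If they carry dynamic signal, adding them to the list is itself progress. If they do not, they calibrate the other predictors. Neither $\mathbf c$ nor the static coefficients are estimated.

### 2.2. Sure screening property

We impose the following conditions, with fixed constants.

(C1) $E(\mathbf x\mid U)=0$, $E(\mathbf x\mathbf x^T\mid U)\succeq I/C_0$, and $E[\exp\{(v^T\mathbf x)^2/C_0\}\mid U]\le2$ for all unit vectors $v$.

(C2) The functions $\alpha_0,\dots,\alpha_p$ have Hölder norm of order $\upsilon>1$ at most $C_0$, and $\sup_u|\boldsymbol\alpha(u)|\le C_0$.

(C3) The link is smooth, with $\mu'>0$. For each $k\ge1$, $|\mu^{(k)}(t)|\le C_ke^{C_k|t|}$ and $E(|Y|^k\mid U)\le C_k$.

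(C4) $p\ge n$ and $q+\log p\le n^\kappa$, for some $\kappa<1$.

No variance function is specified. We consider three settings.

(D1) $\mathbf x$ is independent of $U$. The link is known, and is either affine or exponential, $\mu(t)=a_0+a_1e^{a_2t}$. In the exponential case, $q\le(n/\log p)^{1/12}$.

(D2) Given $U=u$, $\mathbf x$ is normal with unknown covariance $\Sigma(u)$, and $\|\Sigma(u)-\Sigma(u')\|_{\rm op}\le\omega$ for all $u,u'$. The link is unknown.

(D3) $\mathbf x$ is independent of $U$, $|X_j|\le C_0$, and $\mathbf x$ consists of known independent blocks of a fixed size $r$. The link and the laws of the blocks are unknown.

Setting (D3) is an idealization of genotypes in linkage blocks. It uses a different choice of anchors, given in Section S4. In (D1) and (D3), put $\omega=0$.

**Theorem 1.** *Assume (C1)–(C4) and one of (D1)–(D3). For each $\iota>0$, there is a polynomial-time procedure such that $\Pr(s^*\subset\hat s)\to1$, uniformly over models with*

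$$\min_{j\in s^*}\operatorname{dyn}(\alpha_j)\ge n^{\iota}\rho_n+C\omega .$$

*Its list satisfies $|\hat s|\le Cq\log n$ under (D1) and (D2), and $|\hat s|\le C(q+n^\iota)$ under (D3). The constant $C$ does not depend on $n$, $p$, $q$ or $\omega$.*

The theorem allows a dynamic predictor to be marginally independent of the response. It also allows $qd$ to exceed $n$, except for the exponential link.

## 3. Limits of Screening and Selection

The lower bounds below concern all procedures, regardless of computing time. They use models satisfying (C1)–(C4) with $q=1$. The constants in these conditions are taken sufficiently large, depending on $\mu$ and $\upsilon$.

### 3.1. Signal strength and covariance drift

**Theorem 2.** *(a) Let the predictors be independent of $U$ and of each other. Suppose they are random signs, or are standard normal and $\mu$ is bounded. There is $c>0$ such that, for every procedure with $|\hat s|\le\sqrt p$, some sequence of models has one nonzero coefficient function $\alpha_j$, with $\operatorname{dyn}(\alpha_j)\ge c\rho_n$ and $\Pr(j\in\hat s)\to0$.*

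*(b) Let $p\ge n^3$ and $0<\omega\le1/2$. For every link and every procedure with $|\hat s|=o(p)$, some sequence of models satisfying (D2) has $\operatorname{dyn}(\alpha_j)=\omega/\sqrt{12}$ and $\Pr(j\in\hat s)\to0$.*

Part (a) shows that the dense static effects in Theorem 1 cost at most a factor $n^{o(1)}$. Part (b) shows that some stability of the design in $u$ is necessary, and that the term $\omega$ has the right order.

### 3.2. The role of the link

**Theorem 3.** *Suppose that $\mu$ satisfies (C3), that $\mu''/\mu'$ is not constant, and that $p\ge n^3$. There is a constant $\rho>0$ with the following property. For every procedure with $|\hat s|\le m$, there is a model in which $\mathbf x$ is independent of $U$, $E(\mathbf x\mathbf x^T)=I$, $\operatorname{dyn}(\alpha_j)=\rho$, and*

$$\Pr(j\in\hat s)\le 2m/p+o(1).$$

*The response takes two values. It can be taken to be Bernoulli if $0<\mu<1$.*

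The ratio $\mu''/\mu'$ is constant exactly for the affine and exponential links. Theorems 1 and 3 therefore give a dichotomy over designs independent of $U$, for bounded $q$ and $p\ge n^3$. Either the threshold of the sparse model is attained up to $n^{o(1)}$, or effects of constant size cannot be screened. The logit, probit and complementary log-log links are in the second class, so they require some further assumption, such as (D2) or (D3).

### 3.3. Exact selection

One usually expects that a second stage can remove the false positives left by screening. For logistic regression, this requires a stronger signal.

**Theorem 4.** *Assume (C1)–(C4). Let $Y$ be Bernoulli with the logistic link, let $\mathbf x$ be normal and independent of $U$, and let $q$ be bounded. Consider the models with $\operatorname{dyn}(\alpha_j)\ge\rho$ for all $j\in s^*$.*

*(a) If $\rho\ge n^\iota(\rho_n+n^{-1/4})$ for some $\iota>0$, there is a procedure with $\Pr(\hat s=s^*)\to1$ uniformly.*

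*(b) If $p\ge n^3$ and $\rho=o(\rho_n+n^{-1/4})$, there is no such procedure. When $\rho=o(n^{-1/4})$, one cannot even test consistently whether $s^*$ is empty.*

For example, take $\upsilon=2$ and $p=n^3$. Up to $n^{o(1)}$, screening needs a signal of size $n^{-4/9}$, whereas selection needs $n^{-1/4}$. A predictor between these two sizes can be placed on a list of length $O(\log n)$, but in the worst case it cannot be confirmed to be dynamic.

## 4. Conclusion

Screening for dynamic effects does not require sparse static effects. Under our conditions, affine and exponential links need only a design that is independent of the index. All other smooth increasing links need more, and normality or independent blocks suffice. In the logistic case with normal predictors, a dense background leaves the screening threshold unchanged, but can raise the selection threshold polynomially.

The results are theoretical, and the sample splitting is chosen for ease of proof. Our upper bounds lose a factor $n^{o(1)}$. We have not removed the restrictions on $q$ for the exponential link and in Theorem 4, and we do not treat local dependence with unknown blocks.

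## Supplementary Material

### S1. Conventions and preliminary lemmas

Let $\ell=n^{\iota_0}$, with $\iota_0$ sufficiently small. We write $a\lesssim b$ if $a\le\ell^Cb$ for large $n$, with an exponent $C$ that does not depend on $\iota_0$. This notation absorbs constants and powers of $\log n$. Unless stated otherwise, each random bound holds with probability at least $1-p^{-10}$ given the earlier batches, and we use at most $p^5$ such bounds.

By (C3), truncation at $\ell$ changes $b$, $G$ and $H$ by $O(n^{-10})$ in norm. We absorb this into the error terms. Bessel's inequality gives $\|G\|_F\le C$. Also, $b=G\mathbf 1/\sqrt d$.

We often use the following fact. Suppose that $\zeta$ has bounded sub-Gaussian norm, and that $f$ is continuous with $0<f(t)\le Ce^{C|t|}$. Then $E\{f(\zeta)\mathbf x\mathbf x^T\}$ has eigenvalues in $[c,C]$. The upper bound follows from the Cauchy–Schwarz inequality. The lower bound follows by restricting to $|\zeta|\le C$.

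For fixed vectors, Bernstein's inequality gives, with probability at least $1-4e^{-t}$,

$$|v^T(\widehat H-H)w|\lesssim|v||w|\sqrt{t/n},\qquad |w^T(\widehat G-G)a|\lesssim|w||a|\sqrt{t/n}.\tag{S.1}$$

The first bound holds for $1\le t\le n$, and the second for $1\le t\le n/d$. The definition of $d$ gives $d(d+\log p)=o(n)$ and $\sqrt{d\log p}/n\le C\rho_n^2$.

**Lemma 1.** *If $|w|\le C$ and $\hat g=w^T\widehat G\widehat G'^{\,T}w$, then $\big|\sqrt{\hat g_+}-|G^Tw|\big|\lesssim\rho_n$.*

*Proof.* Let $\zeta=(\widehat G-G)^Tw$, and define $\zeta'$ likewise. By (S.1) and a net of the sphere, $|\zeta|\lesssim\{(d+\log p)/n\}^{1/2}$. Conditioning on $\zeta$ gives $|\zeta^T\zeta'|\lesssim|\zeta|\lambda\lesssim\rho_n^2$. Hence $\big|\hat g-|G^Tw|^2\big|\lesssim\lambda|G^Tw|+\rho_n^2$, which implies the claim. ∎

The same proof applies to a sum of boundedly many such statistics, which estimates a squared Frobenius norm.

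**Lemma 2.** *Let $h:[0,1]\to\mathbb R^r$ differ by a constant from a function whose coordinates satisfy the Hölder bound in (C2). If $f$ takes values in $[c,C]$, then*

$$\Big\|\int fh\,\phi^T\Big\|_F\ge c'\|h\|_2-C'd^{-\upsilon}.$$

*Proof.* Approximate $h$ by its Taylor polynomials on $k$ equal intervals. Equivalence of norms for polynomials gives $\|h'\|_2\le C(k\|h\|_2+k^{1-\upsilon})$. Let $\bar h$ be the step function of $f$-weighted means of $h$ on the $d$ intervals. Then $\|h-\bar h\|_2\le\|h'\|_2/d$. Taking $k=\lfloor d/(2C)\rfloor$ gives $\|\bar h\|_2\ge\|h\|_2/2-C'd^{-\upsilon}$. Finally, $\|\int fh\phi^T\|_F\ge c\|\bar h\|_2$. ∎

Suppose that $H$ has eigenvalues in $[c,C]$. Let

$$\Pi_s=I-P_s(P_sHP_s)^+P_sH,\qquad H^{(s)}=\Pi_s^TH .$$

Then $\|\Pi_s\|_{\rm op}\le C$. The matrix $H^{(s)}$ vanishes on the rows and columns in $s$. On the remaining coordinates it is a Schur complement, with eigenvalues in $[c,C]$.

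**Lemma 3.** *Let $|a|\le2$ and $|s|\le Cq\log n$. Then $|R_s(a)|\le C$ and $|G^T\{R_s(a)-\Pi_sa\}|\lesssim\lambda$.*

*Proof.* The vector $\epsilon_i=w_i-\Pi_sa$ is supported on $s$ and satisfies

$$\epsilon_{i+1}=J\epsilon_i-\gamma P_s(\widehat H_i-H)w_i,\qquad J=P_s-\gamma P_sHP_s,\quad\|J\|_{\rm op}\le1-c .$$

By (S.1), a net and (C4), the last term has norm $o(1)|w_i|$. Induction gives $|w_i|\le C$.

Now unroll the recursion. The initial term is $O(n^{-1})$. Apply (S.1) to each column of $J^{T-1-i}P_sG$. The contribution of step $i$ to $G^T\epsilon_T$ then has norm $\lesssim(1-c)^{T-1-i}\|G\|_F\lambda$. Summing over $i$ proves the claim. ∎

### S2. Analysis of the algorithm

**Proposition 1.** *Suppose that $H$ has eigenvalues in $[c,C]$, that $|s_0|\le q+1$, and that*

$$G=b\,\mathbf c^T+H\Delta+\mathcal E,\qquad|\mathbf c|+\|\Delta\|_F\le C .$$

*Suppose that $\Delta$ has at most $q$ nonzero rows outside $s_0$. If each has norm at least $\ell^{C'}\rho_n+C'\|\mathcal E\|_F$, with $C'$ sufficiently large, then $\hat s$ contains all of them with probability tending to one.*

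*Proof.* Consider a round with current set $s$. Let $M$ index the nonzero rows of $\Delta$ outside $s$, and suppose that $M\ne\emptyset$. Put

$$D=H^{(s)}\Delta,\qquad V(s)=\operatorname{tr}(\Delta^TH^{(s)}\Delta).$$

The eigenvalue bounds give $V(s)\asymp\|\Delta_M\|_F^2$ and $\|D_M\|_F\ge c\|\Delta_M\|_F$. For any $B'$ disjoint from $s$,

$$V(s)-V(s\cup B')=\operatorname{tr}\{D_{B'}^T(H^{(s)}_{B'B'})^{-1}D_{B'}\}\ge c\|D_{B'}\|_F^2.\tag{S.2}$$

Let $z=\Pi_s^Tb$. Lemma 3 and (S.1) give $\max_{k\notin s}|\hat z_k-z_k|\lesssim\lambda$. For $k\notin s\cup A$, the number $|\hat z_k|$ is at most every $|\hat z_l|$ with $l\in A$. Therefore,

$$|\hat z_k|\le|P_A\hat z|/\sqrt q,\qquad\|a_k\|_1\le2,\qquad a_k^T\hat z=0 .$$

Hence $|a_k^Tz|\lesssim\lambda$.

Put $\widetilde D=D+\Pi_s^T\mathcal E$, so that $\Pi_s^TG=z\mathbf c^T+\widetilde D$. The row $a_k^T\widetilde D$ differs from $\widetilde D_k$ by at most $\|\widetilde D_A\|_F/\sqrt q$. Lemmas 1 and 3 now give

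$$\Big|\sqrt{(\hat g_k)_+}-|\widetilde D_k|\Big|\le\|\widetilde D_A\|_F/\sqrt q+\ell^C\rho_n .$$

Compare the scores on $M\setminus A$ with the same number of largest scores, which belong to $B$. Since $|M|\le q$,

$$\|\widetilde D_{M\setminus A}\|_F\le\|\widetilde D_B\|_F+2\|\widetilde D_A\|_F+2\ell^C\rho_n\sqrt{|M|}.$$

It follows that

$$c\|\Delta_M\|_F\le4\|D_{A\cup B}\|_F+C\|\mathcal E\|_F+2\ell^C\rho_n\sqrt{|M|}.$$

By the signal condition, the last two terms total at most half of the left side. Thus (S.2) gives $V(s\cup A\cup B)\le(1-c)V(s)$. Initially $V\le C$, whereas $V\ge c/n$ as long as $M\neq\emptyset$. Hence $M$ is empty after $T$ rounds. ∎

### S3. Proof of Theorem 1 under (D1) and (D2)

**Normal designs and affine links.** Under (D2), Stein's identity gives

$$E(\mathbf xY\mid U=u)=c(u)\Sigma(u)\boldsymbol\alpha(u),$$

where $c(u)=E\{\mu'(\eta)\mid U=u\}$ is bounded above and away from zero. For an affine link, the same identity holds for every design, with $c$ constant. Put

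$$\beta=\frac{\int c\,\boldsymbol\alpha}{\int c},\qquad\mathbf c=\frac{\int c\,\phi}{\int c},\qquad\Delta=\int c\,(\boldsymbol\alpha-\beta)\phi^T .$$

Since $\|\Sigma(u)-H\|_{\rm op}\le\omega$, we have $b=H\beta\int c+O(\omega)$. The decomposition in Proposition 1 therefore holds with $\|\mathcal E\|_F\le C\omega+O(n^{-10})$. The rows of $\Delta$ vanish outside $s^*$. By Lemma 2, row $j\in s^*$ has norm at least $c\operatorname{dyn}(\alpha_j)-C\rho_n$. Proposition 1 applies.

**Exponential links.** After an affine change of $Y$ and a rescaling of the coefficients, we may take $\mu=\exp$. Include $X_0=1$ in $\mathbf x$ and $\alpha_0$ in $\boldsymbol\alpha$. Put $\delta(u)=\boldsymbol\alpha(u)-\boldsymbol\alpha(0)$ and $f(\mathbf x)=\exp\{\mathbf x^T\boldsymbol\alpha(0)\}$. Then

$$E(Y\mid\mathbf x,U)=f(\mathbf x)e^{\mathbf x^T\delta(U)},$$

and $\delta$ is supported on $s^*\cup\{0\}$.

We first estimate $\delta$ roughly, using half of the data. Divide $[0,1]$ into equal intervals $J_k$ of length $h\asymp\lambda^{2/3}$, with left endpoints $u_k$, and define

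$$L_k(\theta)=E(Ye^{-\mathbf x^T\theta/2}\mid U\in J_k)+E(Ye^{\mathbf x^T\theta/2}\mid U\in J_1).$$

This exponential loss is similar to that of Vuffray et al. (2016). On bounded sets, its Hessian has eigenvalues in $[c,C]$.

At $\theta^*=\delta(u_k)$, the two terms of the gradient equal $\mp\frac12E\{\mathbf xf(\mathbf x)e^{\mathbf x^T\theta^*/2}\}$ up to errors $O(\sqrt q\,h)$. Thus $|\nabla L_k(\theta^*)|\le C\sqrt q\,h$. On a fresh batch, with the scalar weights truncated at $\ell$, Bernstein's inequality shows that the gradient is estimated in every coordinate within $\lambda'=\ell^C\lambda/\sqrt h$.

Start from zero and repeat the following $T$ times. Take an empirical gradient step of size $\gamma$, soft-threshold each coordinate at $\gamma\lambda'$, and project onto a fixed ball containing $\theta^*$.

To analyze one step, let $y=\theta-\gamma\nabla L_k(\theta)$. Outside the support of $\theta^*$, each thresholded coordinate is at most $|y_j|$ in absolute value. On the support, it is within $2\gamma\lambda'$ of $y_j$. Therefore,

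$$|\theta^{\rm new}-\theta^*|\le(1-c)|\theta-\theta^*|+C\sqrt q\,(h+\lambda').$$

The resulting step function $\tilde\theta$ satisfies $\sup_u|\tilde\theta(u)-\delta(u)|\le e_0:=\ell^C\sqrt q\,\lambda^{2/3}$.

Obtain $\hat\theta$ by setting to zero each coordinate with $\sup_u|\tilde\theta_j(u)|\le e_0$. Then $\hat\theta$ is supported on $s^*\cup\{0\}$. The error $\varepsilon=\delta-\hat\theta$ satisfies

$$\sup_u|\varepsilon(u)|\le C\sqrt q\,e_0\lesssim q\lambda^{2/3}\le\lambda^{1/2}.$$

On the other half of the data, run the algorithm with both response and weight equal to $Y'=Ye^{-\mathbf x^T\hat\theta(U)}$. Take $s_0$ to consist of $0$ and the support of $\hat\theta$. The variable $Y'$ has bounded conditional moments, and $E(Y'\mid\mathbf x,U)=f(\mathbf x)e^{\mathbf x^T\varepsilon(U)}$. Hence $H$ has eigenvalues in $[c,C]$, and

$$E(\mathbf xY'\mid U=u)=E\{\mathbf xf(\mathbf x)\}+H\varepsilon(u)+O\big(\sup|\varepsilon|^2\big).$$

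Proposition 1 applies with $\mathbf c=\mathbf 1/\sqrt d$, $\Delta=\int(\varepsilon-\int\varepsilon)\phi^T$ and $\|\mathcal E\|_F\lesssim\lambda$. Indeed, $\varepsilon_j=\delta_j$ for $j\notin s_0$, so Lemma 2 gives the required row norms. ∎

### S4. Proof of Theorem 1 under (D3)

In this section, $k$ indexes blocks. Write $\mathbf x_k$, $\boldsymbol\alpha_k$, $\Sigma_k$ and $G_k$ for the predictors, coefficients, covariance and rows of $G$ in block $k$.

**Large blocks.** Independence and $\mu'>0$ give

$$\boldsymbol\alpha_k(u)^TE(\mathbf x_kY\mid U=u)\ge c|\boldsymbol\alpha_k(u)|^2,\qquad|E(\mathbf x_kY\mid U=u)|\le C|\boldsymbol\alpha_k(u)| .$$

Suppose that $|\boldsymbol\alpha_k(u_0)|>1/\ell$. By the Lipschitz property, $E(\mathbf x_kY\mid U=u)$ has component at least $c/\ell$ along $\boldsymbol\alpha_k(u_0)$ on an interval of length $c/\ell$. Hence $\|G_k\|_F^2\ge c\ell^{-3}$.

Since $\|G\|_F\le C$, Lemma 1 shows that all such blocks are among the $\lceil\ell^4\rceil$ blocks with the largest estimated $\|G_k\|_F$. Put these on the list. Every remaining block has $\sup_u|\boldsymbol\alpha_k(u)|\le1/\ell$.

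**Profiles of the remaining blocks.** Let $K=\lceil1/\iota_0\rceil$ and $c_l(u)=E\{\mu^{(l)}(\eta)\mid U=u\}$. Define

$$\kappa_{kl}(\theta)=\frac1{l!}\Sigma_k^{-1}\operatorname{cum}(\mathbf x_k,\underbrace{\mathbf x_k^T\theta,\dots,\mathbf x_k^T\theta}_{l}),\qquad\Psi_k(\theta,u)=\sum_{l=1}^Kc_l(u)\kappa_{kl}(\theta).$$

Note that $\kappa_{k1}(\theta)=\theta$. We have the cumulant expansion (compare Barbour (1986))

$$v_k(u):=\Sigma_k^{-1}E(\mathbf x_kY\mid U=u)=\Psi_k\{\boldsymbol\alpha_k(u),u\}+O(1/n).\tag{S.3}$$

To verify it, put $t=\mathbf x_k^T\boldsymbol\alpha_k(u)$, and expand $\mu$ and its derivatives about $\eta-t$, which is independent of $\mathbf x_k$. The terms of order at most $K$ agree because

$$E(\mathbf x_kt^m)=\sum_l\binom ml\operatorname{cum}(\mathbf x_k,\underbrace{t,\dots,t}_{l})\,Et^{m-l}.$$

The remainder is $O(\ell^{-K-1})$.

Use bars for integrals over $u$. Let $\beta_k$ be the $K$th iterate, starting at zero, of

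$$\beta\mapsto\Big\{\bar v_k-\sum_{l=2}^K\bar c_l\kappa_{kl}(\beta)\Big\}\Big/\bar c_1 .$$

This map has Lipschitz constant $O(1/\ell)$ on a ball of radius $C/\ell$, which it preserves. Thus $\beta_k=\boldsymbol\alpha_k+O(1/n)$ for a static block.

Moreover, $\Psi_k(\beta_k,u)$ is a polynomial of bounded degree in $\bar v_k$ and the coefficients of the $\kappa_{kl}$. Let $f_k\in\mathbb R^R$ list the monomials of that degree or less, where $R$ is a constant. Then $\Psi_k(\beta_k,u)=\Gamma(u)f_k$, for a bounded matrix $\Gamma(u)$ that does not depend on $k$.

Set $N_k=\int(v_k-\Gamma f_k)\phi^T$. By (S.3),

$$v_k(u)-\Gamma(u)f_k=\{c_1(u)I+O(1/\ell)\}\{\boldsymbol\alpha_k(u)-\beta_k\}+O(1/n).$$

Hence $\|N_k\|_F=O(1/n)$ for a static block. By Lemma 2, $\|N_k\|_F\ge c\operatorname{dyn}(\alpha_j)-C\rho_n$ if block $k$ contains $j\in s^*$.

**Anchors.** Sample moments from a fresh batch give estimates $\hat f_k$ and $\widehat\Sigma_k^{-1}$ with errors $\lesssim\lambda$. Among the remaining blocks, choose disjoint sets $A_1,\dots,A_{2q+1}$ in turn. Each indexes a basis of maximal volume for the span of the vectors $\hat f_k$ still available; this is a barycentric spanner (Awerbuch and Kleinberg (2008)). It has at most $R$ members and can be found in polynomial time. Put all these blocks on the list.

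By Cramer's rule, for each other block $k$ and each $i$,

$$\hat f_k=\sum_{l\in A_i}t_{kl}\hat f_l,\qquad|t_{kl}|\le1 .$$

Use Lemma 1 to estimate the Frobenius norm of

$$\widehat\Sigma_k^{-1}G_k-\sum_{l\in A_i}t_{kl}\widehat\Sigma_l^{-1}G_l .$$

If $A_i$ contains no dynamic block, this matrix differs from $N_k$ by $\lesssim\lambda$. At least $q+1$ of the sets have this property. The median of the estimates over $i$ is therefore within $\ell^C\rho_n$ of $\|N_k\|_F$. Add the $q$ blocks with the largest medians to the list. It now contains $s^*$ and has size $O(q+\ell^4)$. ∎

### S5. Proofs of Theorems 2 and 3

**Proof of Theorem 2(a).** Let $\psi$ be smooth and supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. For independent random signs $\sigma_k$ and $a=c\rho_n$, put

$$\delta_\sigma(u)=a\sum_{k=1}^d\sigma_k\psi(du-k+1).$$

This function satisfies (C2) for small $c$, and $\operatorname{dyn}(\delta_\sigma)=a$.

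Let $Y$ take two values that enclose the range of $\mu(\eta)$. Let $P_j$ be the mixture of the models with $\eta=X_j\delta_\sigma(U)$, and let $P_0$ have $\eta=0$. By Taylor expansion and the symmetry of $X_j$, the inner product of two one-observation likelihood ratios is $1+I_0\int\delta_\sigma\delta_{\sigma'}+O(a^4)$, where $I_0$ is a constant. Thus,

$$1+\chi^2(P_j,P_0)\le e^{Cna^4}\cosh^d(I_0na^2/d)\le\exp\{Cna^4+C\min(na^2,n^2a^4/d)\}\le p^{1/4}$$

for small $c$. By the Cauchy–Schwarz inequality,

$$\frac1p\sum_jP_j(j\in\hat s)\le\Big\{p^{1/4}\,\frac{E_0|\hat s|}p\Big\}^{1/2}\le p^{-1/8}.\qquad∎$$

The remaining lower bounds hide a variable along a dense random direction. Related constructions appear in Verzelen and Gassiat (2018) and Bradic, Fan and Zhu (2022).

**Lemma 4.** *Let $\beta$ be uniform on the unit sphere of $\mathbb R^{p'}$, where $p'>n+4$. Let $\Xi$ be an independent $n\times p'$ standard normal matrix. For $\xi\in\mathbb R^n$, put $\mathbf X_\xi=\xi\beta^T+\Xi(I-\beta\beta^T)$. Then*

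$$\operatorname{TV}(\mathbf X_\xi,\mathbf X_0)\le|\xi|^2/\sqrt{p'-n-4}.$$

*Proof.* Both laws are invariant under rotations on the right, so it suffices to compare the Gram matrices. These are $S+\xi\xi^T$ and $S$, where $S$ is Wishart with $p'-1$ degrees of freedom. The Wishart density gives the Kullback–Leibler divergence

$$\frac{|\xi|^2}2-\frac{p'-n-2}2\,E\log(1+\xi^TS^{-1}\xi).$$

Now $\xi^TS^{-1}\xi$ has the law of $|\xi|^2/\chi^2_{p'-n}$. Since $\log(1+t)\ge t-t^2/2$, the divergence is at most $|\xi|^4/\{4(p'-n-4)\}$. Pinsker's inequality completes the proof. ∎

We apply the lemma with $p'=\lfloor p/2\rfloor$. Call the first $p-p'$ predictors the *candidates*. Generate $U$, the candidates, a variable $\xi$ and the response. Then generate the last $p'$ predictors from $\mathbf X_\xi$, so that their projection on $\beta$ equals $\xi$.

Suppose that $E\xi^2\le C$ and $p\ge n^3$. After averaging over $\beta$, the last $p'$ predictors can be replaced by an independent copy of $\mathbf X_0$, at a cost $o(1)$ in total variation.

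Suppose further that the candidates are independent of $(U,Y)$, and that the joint law of these variables does not depend on which candidate $j$ is dynamic. Averaging over $j$ then gives

$$\Pr(j\in\hat s)\le2m/p+o(1)\tag{S.4}$$

for some $j$ and $\beta$, whenever $|\hat s|\le m$.

**Proof of Theorem 2(b).** Let the candidates and $Z$ be independent standard normal variables, independent of $U$. Put

$$\xi=\omega UX_j+(1-\omega^2U^2)^{1/2}Z,\qquad\eta=\xi-\omega UX_j .$$

Let the law of $Y$ depend on $\eta$ only. Then $\Sigma(u)=I+\omega u(e_j\beta^T+\beta e_j^T)$, so (D2) holds. The only nonconstant coefficient is $\alpha_j(u)=-\omega u$. Since $\eta$ is a function of $(U,Z)$, the bound (S.4) applies. ∎

**Proof of Theorem 3.** Let the candidates and $\epsilon$ be independent random signs, independent of $U$, and put $\xi=\sqrt2\,\epsilon\,1\{X_j=1\}$. The design is sub-Gaussian and independent of $U$, with identity covariance.

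Let $h$ map $[0,1]$ affinely onto an interval on which $\mu''/\mu'$ is not constant. For a small fixed $t>0$, define

$$k=\mu^{-1}\Big\{\frac{\mu(h+t)+\mu(h-t)}2\Big\},\qquad\eta=\frac{h(U)+k(U)}2+\frac{h(U)-k(U)}2X_j+\frac t{\sqrt2}\,\xi .$$

This is a model of the form (2.1), with static coefficients $t\beta/\sqrt2$. Its one dynamic coefficient is

$$\alpha_j=\frac{h-k}2=-\frac{t^2}4\,\frac{\mu''(h)}{\mu'(h)}+O(t^4),$$

which is smooth, and is nonconstant for small $t$. Set $\rho=\operatorname{dyn}(\alpha_j)$.

Since $\eta$ is bounded, we can take $Y$ to have two values and conditional mean $\mu(\eta)$. If $X_j=1$, then $\eta=h(U)\pm t$ with equal probabilities. If $X_j=-1$, then $\eta=k(U)$. In both cases, the mean of $Y$ given $U$ and the candidates is $\mu\{k(U)\}$. The mean determines the law of $Y$, so (S.4) applies. ∎

### S6. Proof of Theorem 4

Let $Z$ be standard normal, and put $F_\tau(t)=E\mu(t+\tau Z)$.

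**Part (b).** Theorem 2(a) accounts for the term $\rho_n$. For the other term, observe that

$$\Lambda(t):=\mu^{-1}\{F_\tau(t)\}=t+\tfrac12\tau^2\{1-2\mu(t)\}+O(\tau^4)$$

uniformly on $[0,1]$. Thus $\Lambda$ is not affine there, for a small fixed $\tau>0$. With independent standard normal predictors and $\xi$ as in Section S5, compare

$$\eta=U+aX_1+\tau\xi\qquad\text{with}\qquad\eta=\Lambda(U)+a\Lambda'(U)X_1 .$$

The first model has no dynamic predictor. The second has $\operatorname{dyn}(\alpha_1)=ca$.

By Lemma 4, we may discard the last $p'$ predictors. The two success probabilities are then $F_\tau(U+aX_1)$ and $\mu\{\Lambda(U)+a\Lambda'(U)X_1\}$. They agree to first order in $aX_1$, so the squared Hellinger distance per observation is $O(a^4)$. For $a=o(n^{-1/4})$, the total variation distance tends to zero.

**Part (a).** Apply Theorem 1 to half of the data, obtaining $s\supset s^*$ with $|s|\le C\log n$. For the other half, probability bounds use $n$ in place of $p$. Let $\nu=n^{-1/4}$.

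The coefficients outside $s$ are constant, and $\mathbf x$ is normal. Therefore,

$$\pi(\mathbf x_s,u):=\Pr(Y=1\mid\mathbf x_s,U=u)=F_{\tau_*}\{\alpha_0(u)+\mathbf x_s^T\theta(u)\},$$

where $\tau_*\le C$ is a constant and $\theta-\boldsymbol\alpha_s$ is a bounded constant vector. Because $q$ is bounded, $|\theta'|\le C$.

*Step 1: Fits with the wrong link.* For $\tau\in[0,C]$, let $\pi_\tau=F_\tau\{a_\tau(u)+\mathbf x_s^T\theta_\tau(u)\}$ have the same moments against $(1,\mathbf x_s)$ as $\pi$, at each $u$.

Put $\sigma^2(u)=\operatorname{Var}\{\mathbf x_s^T\theta(u)\}$. By normality, these moment equations reduce to two equations for an intercept and a slope along $\theta$. They are the first-order conditions of a strictly convex, coercive problem. By compactness, the solution is bounded and depends smoothly on $(\alpha_0,\sigma,\tau)$. Stein's identity gives $\theta_\tau=g\theta$, where

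$$g=\frac{EF_{\tau_*}'(\alpha_0+\mathbf x_s^T\theta)}{EF_\tau'(a_\tau+\mathbf x_s^T\theta_\tau)} .$$

Thus $c\le g\le C$, and $g$ is Lipschitz in $u$.

Let $r_\tau(u)$ be the $L^2$ distance between $\pi_\tau(\cdot,u)$ and $\pi(\cdot,u)$. We claim that

$$|g'(u)|\le C\,r_\tau(u)/|\theta(u)|^2\qquad\text{whenever }\theta(u)\ne0.\tag{S.5}$$

Write $t=\alpha_0+\sigma Z$ and $\pi-\pi_\tau=F_{\tau_*}(t)-F_\tau(a+gt)$, where $a=a_\tau-g\alpha_0$. This residual is orthogonal to $1$ and $t$ under $N(\alpha_0,\sigma^2)$. Differentiating these two equations in $u$ gives

$$E\left\{F_\tau'(a+gt)\begin{pmatrix}1&Z\\Z&Z^2\end{pmatrix}\right\}\begin{pmatrix}a'+g'\alpha_0\\g'\sigma\end{pmatrix}=E\left\{(\pi-\pi_\tau)\begin{pmatrix}1\\Z\end{pmatrix}\frac{\alpha_0'Z+\sigma'(Z^2-1)}\sigma\right\}.$$

The matrix on the left has a bounded inverse, and the right side is $O(r_\tau/\sigma)$. This proves (S.5).

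*Step 2: Estimating the fits.* Use a quarter of the data. Estimate $E\{(1,\mathbf x_s^T)Y\mid U=u\}$ by means over intervals of length about $n^{-1/3}$, and estimate the covariance of $\mathbf x_s$ by $\widehat\Sigma$. The errors are $\lesssim n^{-1/3}$ and $\lesssim n^{-1/2}$, respectively.

Solve the moment equations under $N(0,\widehat\Sigma)$, obtaining $(\hat a_\tau,\hat\theta_\tau)$ and $\hat\pi_\tau$. By local strong convexity, the parameter errors are $\lesssim n^{-1/3}$, uniformly in $u$ and $\tau$. Put

$$w(u)=\{|\hat\theta_0(u)|+\nu\}^{-1}\asymp\{|\theta(u)|+\nu\}^{-1}.$$

Let $f^\perp$ denote the residual of $f$ after projection on $(1,\mathbf x_s)$ at each $u$. Let $\|\cdot\|$ be the $L^2$ norm for the law of $(\mathbf x_s,U)$. The derivative of $\{F_\tau(a+\mathbf x_s^T\theta)\}^\perp$ in $(a,\theta)$ is $O(|\theta|)$, since replacing $F_\tau'(a+\mathbf x_s^T\theta)$ by $F_\tau'(a)$ makes it vanish. Hence

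$$\|w(\hat\pi_\tau-\pi_\tau)^\perp\|\lesssim n^{-1/3}\le\nu.\tag{S.6}$$

*Step 3: Choosing the link.* On the last quarter of the data, let $\hat\tau$ minimize $\sum_iw(U_i)^2\{Y_i-\hat\pi_\tau(\mathbf x_{is},U_i)\}^2$ over a grid of mesh $1/n$. Let $\tau_0$ be the grid point nearest to $\tau_*$, and put $\psi_\tau=w(\hat\pi_\tau-\hat\pi_{\tau_0})$. The expected excess loss of $\tau$ over $\tau_0$ is

$$\|\psi_\tau\|^2+2\langle\psi_\tau,w(\hat\pi_{\tau_0}-\pi)\rangle .$$

We bound the inner product in two parts. By (S.6), the nonlinear part of $w(\hat\pi_{\tau_0}-\pi)$ has norm $\lesssim\nu$. Its linear part has norm at most $1/\nu$.

The function $\psi_\tau$ has no linear part under $N(0,\widehat\Sigma)$. On $\{|\mathbf x_s|\le\ell\}$, the ratio of the estimated and true normal densities differs from one by $\lesssim n^{-1/2}$. The complement has probability smaller than any power of $1/n$ under both laws. Thus the linear part of $\psi_\tau$ under the true law has norm $\lesssim n^{-1/2}\|\psi_\tau\|+n^{-5}$. The inner product is therefore $\lesssim\nu\|\psi_\tau\|+\nu^2$ in absolute value.

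The loss differences are bounded by $2/\nu^2$ and have variance at most $4\|\psi_\tau\|^2/\nu^2$. By Bernstein's inequality, their sample means deviate from their expectations by $\lesssim\nu\|\psi_\tau\|+\nu^2$, uniformly over the grid. It follows that $\|\psi_{\hat\tau}\|\lesssim\nu$. Since $\pi_{\hat\tau}-\pi$ has no linear part, (S.6) gives

$$\int w^2r_{\hat\tau}^2\lesssim\nu^2 .$$

*Step 4: Selection.* Let $g$ correspond to $\hat\tau$. Use (S.5) where $|\theta|\ge\nu$, and use $|g'|\le C$ elsewhere. This gives

$$\int|\theta|\,|g'|\lesssim\nu .$$

Put $y_j=g\theta_j$, and write $\operatorname{osc}$ for the supremum minus the infimum. If $j\notin s^*$, then $\theta_j$ is constant, so $\operatorname{osc}(y_j)\lesssim\nu$.

In general, $\theta_j'=y_j'/g-g'\theta_j/g$. Integrating the first term by parts gives

$$\operatorname{dyn}(\alpha_j)\le\operatorname{osc}(\theta_j)\le C\operatorname{osc}(y_j)+\ell^C\nu .$$

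The $j$th coordinate of $\hat\theta_{\hat\tau}$ estimates $y_j$ uniformly, with error $\lesssim n^{-1/3}$. Retain $j\in s$ when its oscillation exceeds $n^{\iota/2}\nu$. For small $\iota_0$, this selects exactly $s^*$ with probability tending to one. ∎
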